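# Under Bounded Log Loss, a Small Change of Prior Gives Bayes' Rule a PAC-Bayesian Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes' rule is optimal when the data come from the prior, and it can overfit when they do not. The usual repairs change the rule. We show that if likelihood ratios between concepts are bounded by ρ, it is enough to change the prior by ε in total variation. The change is explicit and does not depend on the sample size. In every IID setting and at every sample size m, the resulting posterior predictive has expected log loss within $\sqrt{2\rho(\mathrm{KL}(Q\|P)+\ln(1/\varepsilon)+2\ln(m+1))/m}$ of that of any mixture Q of concepts, where P is the original prior. No algorithm improves this rate, apart from the constant and the two logarithms. Dirichlet process mixtures of such concepts satisfy the same kind of bound without modification. For binary classification with label probabilities bounded away from zero, the same change makes the expected error of the Bayes vote asymptotically at most twice that of any classifier of positive prior mass. For some P, no prior that contains a positive multiple of P and respects the same bound on label probabilities achieves a smaller worst-case factor.

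## 1 INTRODUCTION

A Bayesian guarantee says that a learner is optimal provided that its prior describes the world. A PAC guarantee is weaker, but it holds for every IID source. McAllester [11] presented this contrast as a tradeoff between performance and generality. His PAC-Bayesian algorithms use an informative prior and have guarantees in all IID settings, but they do not compute the Bayesian posterior. He closed by asking for a PAC-Bayesian posterior that would be more satisfactory to a Bayesian.

Later work supplied such posteriors by giving up Bayes' rule. One can raise the likelihood to a power below one [2, 6, 15], or average the predictions made at all earlier sample sizes [1, 2]. Either step sacrifices optimality under the prior. There were good reasons to think that some sacrifice was needed. Grünwald and Langford [5] proved that Bayesian classification can be inconsistent when the model is wrong, and Grünwald and van Ommen [7] found a similar failure in regression. Zhu, Ohannessian and Srebro [16] recently showed that no fixed prior on the noise level stops the randomized Bayesian classifier from overfitting.

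This paper asks whether the tradeoff is real. Can one keep Bayes' rule, keep almost all of a given prior, and still have a guarantee in every IID setting?

For log loss with bounded likelihood ratios, which includes the bounded log loss of [11], the answer is yes. Theorem 1 moves an ε fraction of any prior onto mixtures of concepts. This costs about ε nats in total over an infinite data sequence. In return, the ordinary posterior predictive satisfies a PAC-Bayesian oracle inequality at every sample size. The inequality holds in expectation for one test example and with high probability for a test sample. Theorem 3 shows that its rate is optimal, up to a constant and additive logarithms.

For classification error there is a tradeoff, and we determine its size. With label probabilities confined to $[\eta,1-\eta]$, Theorem 2 shows that the same change of prior brings the expected error of the Bayes vote within an asymptotic factor 2 of the comparison classifier. It also gives a prior for which no change within this class of models beats the factor 2 in the worst case, even if only a small fraction of that prior is kept.

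The closest earlier results for untempered Bayesian prediction are of two kinds. Cumulative bounds need almost no assumptions [1, 12], but they do not control any particular sample size. Grünwald and Kotłowski [4] posed the passage from cumulative to individual risk as an open problem. Bounds at a given sample size under misspecification are known for convex models, including Dirichlet mixtures, under entropy conditions and with prior mass near the best element of the model [8]. Theorem 1 needs neither of those conditions. Catoni's Gibbs estimator [2] also works at a given sample size under bounded likelihood ratios, and it has a faster rate against a single concept, but it is tempered.

Our proof combines two known devices. One is the harmonic mean formula for leave-one-out predictive densities [3]. The other is to test a density by mixing a little of a competitor into it, as in the analysis of convex models [9]. The value of convexity under misspecification is emphasized in [7, 8]. The new ingredient is a condition on the prior that allows this test to be applied to the whole posterior, however complex the hypotheses on which it has settled.

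## 2 NOTATIONAL CONVENTIONS

A *concept* c assigns a positive probability or density $c(z)$ to each example z. In supervised learning $z=(x,y)$, and $c(z)$ is the conditional probability of y given x. All functions are assumed jointly measurable. Unless stated otherwise, we assume that

$$c(z)\le \rho\, c'(z)\qquad\text{for all concepts } c,c' \text{ and all } z. \tag{1}$$

If all probabilities are at least $p_{\min}$, as in [11], one can take $\rho=1/p_{\min}$.

P denotes a prior on concepts. A distribution Q on concepts defines the mixture $p_Q(z)=\int c(z)\,dQ(c)$. A *hypothesis* is such a mixture. Concepts are hypotheses, and (1) extends to all hypotheses.

For a sequence S of examples we write $h(S)=\prod_{z\in S}h(z)$. A prior Π on hypotheses has marginal likelihood and posterior predictive

$$M(S)=\int h(S)\,d\Pi(h),\qquad q(T\mid S)=\frac{M(S,T)}{M(S)}.$$

Angle brackets $\langle\cdot\rangle$ denote posterior averages over h.

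A *setting* is an arbitrary distribution μ on examples, and samples are drawn IID from it. We write $q_m=q(\cdot\mid S)$ for the prediction of one example from a sample S of size m. The log loss of h is $\bar l(h)=E_z\ln(1/h(z))$. Differences $\bar l(h)-\bar l(h')$ are read as $E_z\ln(h'(z)/h(z))$, which is finite by (1).

We use the standard change of measure inequality

$$\ln\int e^{g}\,dP\ \ge\ \int g\,dQ-\mathrm{KL}(Q\|P). \tag{2}$$

## 3 TWO THEOREMS ON BAYES' RULE

We treat log loss first and classification second. In each case we begin with the known guarantee for the unmodified prior, which concerns an average over sample sizes. The first is due to Barron [1].

**Preliminary Theorem 1.** *For Π = P, any setting, any Q and any m ≥ 1,*

$$\frac1m\sum_{i=0}^{m-1}E\,\bar l(q_i)\ \le\ \int\bar l(c)\,dQ(c)+\frac{\mathrm{KL}(Q\|P)}{m}.$$

The sum equals $-E\ln M(S)$, so this follows from (2).

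The average cannot be removed. Section 5.1 gives priors with $P(c_0)=1/2$ for which $E\,\bar l(q_m)$ exceeds $\bar l(c_0)$ by a constant at arbitrarily large m. The following condition prevents this.

**Definition.** For $0<a\le1$, a prior Π is *a-absorbing* for P if every nonnegative function Φ on hypotheses satisfies

$$\int\Phi(h)\,d\Pi(h)\ \ge\ a\iint\!\int_0^{1/2}\Phi\big((1-t)h+tc\big)\,dt\,dP(c)\,d\Pi(h). \tag{3}$$

There are two main examples.

*The perturbed prior $P_\varepsilon$.* Let $0<\varepsilon<1$. Draw h from P and toss a coin with heads probability ε until it shows tails. After each head, replace h by $(1-t)h+tc$, with fresh $c\sim P$ and fresh t uniform on (0,1). If $\mathcal T$ denotes one replacement step, then

$$P_\varepsilon=(1-\varepsilon)P+\varepsilon\,\mathcal TP_\varepsilon .$$

The first term shows that $P_\varepsilon$ is within ε of P in total variation. The second shows that it is ε-absorbing.

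*Dirichlet process mixtures.* Let G be a Dirichlet process with base distribution P and concentration α. Then G has the same law as $(1-t)G+t\delta_c$, where G, $c\sim P$ and $t\sim\mathrm{Beta}(1,\alpha)$ are independent [13]. The density of t is at least $\alpha2^{-\alpha}$ on (0,1/2). So the law of $p_G$ is $\alpha2^{-\alpha}$-absorbing.

Given a and a distribution Q with finite $\mathrm{KL}(Q\|P)$, put

$$K_m=\mathrm{KL}(Q\|P)+\ln\frac1a+2\ln(m+1),\qquad \gamma_m=\sqrt{\frac{2\rho K_m}{m}}.$$

For m ≥ 1 we have $K_m\ge1$, and $\gamma_m$ is decreasing.

**Theorem 1.** *Assume (1), and let Π be a-absorbing for P. For every setting, every Q and every m ≥ 1, the following hold.*

*(a) For a fresh example z we have $E\,[p_Q(z)/q_m(z)]\le e^{\gamma_m}$. Consequently*

$$E\,\bar l(q_m)\ \le\ \bar l(p_Q)+\sqrt{\frac{2\rho\left(\mathrm{KL}(Q\|P)+\ln\frac1a+2\ln(m+1)\right)}{m}}.$$

*(b) For every k ≥ 1 and δ ∈ (0,1), with probability at least 1 − δ over a training sample S of size m and a test sample T of size k,*

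$$\frac1k\ln\frac1{q(T\mid S)}\ \le\ \frac1k\ln\frac1{p_Q(T)}+\gamma_m+\sqrt{\frac{2\rho\ln\frac1\delta}{m}}+\frac{\ln\frac1\delta}{k}.$$

To compare with [11], let Q be P conditioned on a set U of concepts. Then $\mathrm{KL}(Q\|P)=\ln(1/P(U))$. Also $\bar l(p_Q)$ is at most the average loss over U, and it can be smaller than the loss of every single concept.

With $\Pi=P_\varepsilon$ and $a=\varepsilon$, this guarantee is almost free. The marginal likelihood under $P_\varepsilon$ is at least $1-\varepsilon$ times that under P. So on every sequence, of any length, the cumulative log loss increases by at most $\ln\frac1{1-\varepsilon}$. If the data really are generated by a concept drawn from P, the chain rule gives

$$\sum_{m=0}^\infty E\,\mathrm{KL}\big(q_m^{P}\,\big\|\,q_m^{P_\varepsilon}\big)\ \le\ \ln\frac1{1-\varepsilon}.$$

The left side is the excess over the Bayes optimal risk, summed over all sample sizes.

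Theorem 1 follows from an inequality that holds for every data set.

**Absorption Lemma.** *Assume (1), and let Π be a-absorbing for P. Let $z_1,\dots,z_n$ be any examples and let $1\le k\le n$. For a set I of indices, let $z_I$ be the examples in I and $z_{-I}$ the others. Then*

$$\binom nk^{-1}\sum_{|I|=k}\frac{p_Q(z_I)}{q(z_I\mid z_{-I})}\ \le\ \exp\left[k\left(\gamma_n+\frac{\rho(k-1)}{2n}\right)\right].$$

Section 4 proves the lemma.

**Proof of Theorem 1.** For IID examples, all terms of the sum in the lemma have the same expectation. Taking $n=m+1$ and $k=1$ gives the first claim of (a). Jensen's inequality gives the second.

For (b), put $d=\ln(1/\delta)$ and $k_0=\lceil\sqrt{2md/\rho}\,\rceil$. Cut T into $B=\lceil k/k_0\rceil$ nonempty consecutive blocks $T_j$, each of size at most $k_0$. Let

$$X_j=\ln\frac{p_Q(T_j)}{q(T_j\mid S,T_1,\dots,T_{j-1})},\qquad \Gamma=\gamma_m+\frac{\rho(k_0-1)}{2m}.$$

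The lemma gives $E\,e^{X_j}\le e^{|T_j|\Gamma}$. The sum $X=\sum_jX_j$ equals $\ln(p_Q(T)/q(T\mid S))$, and Hölder's inequality gives $E\,e^{X/B}\le e^{k\Gamma/B}$. By Markov's inequality, with probability at least 1 − δ,

$$\frac Xk\ \le\ \Gamma+\frac{Bd}{k}\ \le\ \gamma_m+\frac{\rho(k_0-1)}{2m}+\frac d{k_0}+\frac dk .$$

Each of the two middle terms is at most $\sqrt{\rho d/(2m)}$. ∎

We now turn to classification with labels ±1. Fix $\eta\in(0,1/2)$ and suppose that all concepts take values in $[\eta,1-\eta]$. Then (1) holds with $\rho=(1-\eta)/\eta$.

A *classifier* is a concept that at each x gives probability 1 − η to one label, its prediction. We write err(c) for its error rate and err(Q) for the average of err(c) under Q. The *vote* predicts the label to which $q_m$ gives the larger probability, and $\mathrm{err}(q_m)$ is its error rate. Ties may be broken in any way.

The known bound is that of the weighted majority algorithm [10].

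**Preliminary Theorem 2.** *For Π = P, any setting, any distribution Q on classifiers and any m ≥ 1,*

$$\frac1m\sum_{i=0}^{m-1}E\,\mathrm{err}(q_i)\ \le\ \frac{\mathrm{err}(Q)\ln\frac{1-\eta}{\eta}+\mathrm{KL}(Q\|P)/m}{\ln(2-2\eta)}.$$

This follows from Preliminary Theorem 1, because the log loss of $q_i$ is always at least $\ln\frac1{1-\eta}$ and is at least ln 2 when the vote errs.

The coefficient of err(Q) is greater than 2 for every η, and it tends to infinity as η → 0. An absorbing prior reduces it to 2 and removes the average. The factor 2 is exact.

**Theorem 2.** *Fix η ∈ (0,1/2).*

*(a) Let all concepts take values in $[\eta,1-\eta]$, and let Π be a-absorbing for P. For every setting, every distribution Q on classifiers and every m ≥ 1,*

$$E\,\mathrm{err}(q_m)\ \le\ 2\,\mathrm{err}(Q)+\frac{e^{\gamma_m}-1}{1-2\eta}.$$

*(b) There is a prior P on a countable set of classifiers, with $P(c_0)=1/2$ for one of them, that has the following property. Let Π be any prior on conditional distributions with values in $[\eta,1-\eta]$, not necessarily mixtures of these classifiers. If $\Pi\ge\alpha P$ for some α > 0, then for every $L\in(0,1/2]$,*

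$$\liminf_{m\to\infty}\ \sup_{\mu:\ \mathrm{err}(c_0)=L}E\,\mathrm{err}(q_m)\ \ge\ 2L .$$

The algorithm of [11] has limiting error at most L in these settings. So part (b) is a real cost of keeping both Bayes' rule and a fraction of the prior. It is proved in Section 5.3.

**Proof of Theorem 2(a).** For every classifier c and example z,

$$\frac{c(z)}{q_m(z)}-1\ \ge\ (1-2\eta)\big(\mathbf 1[\text{the vote errs}]-2\cdot\mathbf 1[c\text{ errs}]\big).$$

To check this, note that $q_m(z)\le1-\eta$ always, and $q_m(z)\le1/2$ when the vote errs.

- If c is correct, the left side is at least 0. It is at least $1-2\eta$ when the vote errs.
- If c errs, the left side is at least $-(1-2\eta)/(1-\eta)\ge-2(1-2\eta)$. It is at least $-(1-2\eta)$ when the vote errs.

Now average over $c\sim Q$, take expectations, and apply the first claim of Theorem 1(a). ∎

## 4 THE ABSORPTION LEMMA

Suppose that $p_Q/h$ has a large average over the data. Then mixing a little of a concept from Q into h greatly increases the likelihood of h. An absorbing prior has already given weight to the mixed hypotheses, so such h can carry little posterior mass. The harmonic mean formula turns this into a statement about held-out examples.

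**Parameters.** Write $K=K_n$ and put

$$s=\sqrt{\frac{2K}{\rho n}}+\frac{k-1}{n},\qquad \Gamma=\gamma_n+\frac{\rho(k-1)}{2n},\qquad V(h)=\frac1n\sum_{i=1}^n\frac{p_Q(z_i)}{h(z_i)}.$$

Substitution gives

$$\frac{\rho s}{2}+\frac K{ns}\le\Gamma,\qquad ns+K\ge k. \tag{4}$$

**Reduction to a posterior moment.** Let $\langle\cdot\rangle$ be the posterior given all n examples. Then

$$\frac1{q(z_I\mid z_{-I})}=\frac{M(z_{-I})}{M(z_1,\dots,z_n)}=\left\langle\frac1{h(z_I)}\right\rangle. \tag{5}$$

By Maclaurin's inequality, the average of $\prod_{i\in I}p_Q(z_i)/h(z_i)$ over sets of size k is at most $V(h)^k$. It therefore suffices to prove $\langle V^k\rangle\le e^{k\Gamma}$.

Since $V\le\rho$, this is immediate when $\Gamma\ge\ln\rho$. That covers two extreme cases.

- If s > 1, then $\Gamma\ge\rho/2\ge\ln\rho$.
- If s < 1/n, then $\rho=2Kny^2$ for some y > 1. Since $K\ge1$ and $K\ge2\ln n$, we get $\ln\rho\le K+K/2+2(y-1)\le2Ky=\gamma_n$.

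So assume $1/n\le s\le1$. Put $\tau=s/(1+s)$, which lies in $[1/(n+1),1/2]$.

**Using absorption.** Apply (3) to $\Phi(h)=\prod_ih(z_i)$ and divide by the marginal likelihood. This gives

$$1\ \ge\ a\left\langle\int\!\!\int_0^\tau\prod_{i=1}^n\Big(1-t+t\,\frac{c(z_i)}{h(z_i)}\Big)\,dt\,dP(c)\right\rangle. \tag{6}$$

Let $\lambda=\ln(1+s\rho)/\rho$. Concavity of the logarithm gives $1+sv\ge e^{\lambda v}$ for $0\le v\le\rho$. Hence, for such v and $0\le t\le\tau$,

$$1-t+tv\ \ge\ \frac t\tau(1-\tau+\tau v)=\frac t\tau\cdot\frac{1+sv}{1+s}\ \ge\ \frac t\tau\,e^{\lambda v-s}.$$

Also $\int_0^\tau(t/\tau)^n\,dt=\tau/(n+1)\ge(n+1)^{-2}$. Substitute these bounds in (6), and apply (2) to the integral over c for each fixed h. The result is

$$\big\langle e^{n\lambda V}\big\rangle\ \le\ e^{ns+K}. \tag{7}$$

**The k-th moment.** Put $v_0=(ns+K)/(n\lambda)$ and $\theta=k/(ns+K)$. By (4), θ ≤ 1. The inequality $x\le e^{x-1}$, Jensen's inequality and (7) give

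$$\langle V^k\rangle\ \le\ v_0^k\big\langle e^{\theta n\lambda(V-v_0)}\big\rangle\ \le\ v_0^k\big\langle e^{n\lambda(V-v_0)}\big\rangle^\theta\ \le\ v_0^k .$$

Finally, $\ln(1+x)\ge x/(1+x/2)$ for x ≥ 0. With (4) this gives

$$v_0\le\Big(1+\frac{\rho s}2\Big)\Big(1+\frac K{ns}\Big)\le e^\Gamma. \qquad ∎$$

**Unbounded ratios.** Suppose that (1) is replaced by $c(z)\le R(z)c'(z)$ with $E\,R<\infty$. Choose any ρ ≥ 1 and run the proof for k = 1, with each ratio $c(z_i)/h(z_i)$ truncated at ρ. Truncation preserves (6), and it lowers each ratio by at most $(R(z_i)-\rho)_+$. Therefore

$$E\,[p_Q(z)/q_m(z)]\ \le\ e^{\gamma_m}+E\,(R-\rho)_+ .$$

Taking $\rho=\sqrt m$ gives $\limsup_m E\,[\bar l(q_m)-\bar l(p_Q)]\le0$. This covers Dirichlet mixtures of unit-variance Gaussians with bounded means, under any setting with sub-Gaussian tails.

## 5 LOWER BOUNDS

Sections 5.1 and 5.3 use classifiers that read one coordinate of the input, a device taken from [5]. The input space is $\{\pm1\}^{\mathbb N}$ together with one further point ⊥. The classifier $c_0$ always predicts +1. For j ≥ 1, the classifier $c_j$ predicts $x_j$ at x and +1 at ⊥. We write $\beta=1-2\eta$.

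### 5.1 Some change of prior is necessary

Let x be uniform on $\{\pm1\}^{\mathbb N}$, and let y be independent of x with a small positive mean. Then $\bar l(c_j)>\bar l(c_0)=\ln2+\Delta$ for all j ≥ 1, where Δ > 0. Let P give mass 1/2 to $c_0$ and spread the rest evenly over $c_1,\dots,c_N$, with $N=8^n$. Take Π = P.

Define $R_m=E\ln(c_0(S)/M(S))$ for a sample of size m. Then $R_{m+1}-R_m=E\,\bar l(q_m)-\bar l(c_0)$.

At m = n, the average of $2^nc_j(S)$ over $1\le j\le N$ has mean 1 and variance at most $4^{-n}$. It is never below $(1-\beta)^n$. By Chebyshev's inequality, $R_n\le-\Delta n+O(1)$.

Since $\bar l(c_j)>\bar l(c_0)$, there is λ ∈ (0,1) with $H=E\,(c_j(z)/c_0(z))^\lambda<1$. At m = Cn, for a large integer constant C, we get $E\,(M(S)/c_0(S))^\lambda\le1+NH^m\le2$. Hence $R_{Cn}\ge-(\ln2)/\lambda$.

For large n, some m between n and Cn must therefore have $E\,\bar l(q_m)\ge\bar l(c_0)+\Delta/C$.

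### 5.2 The rate in Theorem 1

We adapt the usual lower bound argument for convex aggregation [14] so as to track ρ.

**Theorem 3.** *Let ρ ≥ 2, let $D=\ln d$ for an integer d ≥ 16, and let $m\ge\rho D$. There is a finite concept class satisfying (1), with uniform prior P, that has the following property. For every algorithm that outputs a density $\hat q$ from m examples, some Q with $\mathrm{KL}(Q\|P)=D$ satisfies*

$$E\,\bar l(\hat q)-\bar l(p_Q)\ \ge\ \frac1{864}\sqrt{\frac{\rho D}{m}}$$

*in the setting $\mu=p_Q$.*

**Proof.** Let $k=\lceil\sqrt{2\rho m/D}\,\rceil$, so that $\rho\le k\le2\sqrt{\rho m/D}$. An example is a k × d array of bits. Densities and integrals refer to the law under which the bits are independent with mean 1/ρ.

Concept (i,j) has density $1+g_{ij}$ proportional to $1+(\rho-1)z_{ij}$, so (1) holds. The $g_{ij}$ are independent, have mean zero, and lie in $[-1/2,\rho]$. Their variance is

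$$v=\frac{(\rho-1)^3}{(2\rho-1)^2}\in\Big[\frac\rho{18},\frac\rho4\Big].$$

Choose θ uniformly from $\{1,\dots,d\}^k$ and let Q be uniform on the concepts $(i,\theta_i)$. Then $\mathrm{KL}(Q\|P)=D$, and the mixture is $p_\theta=1+\frac1k\sum_ig_{i\theta_i}$.

Deleting the i-th summand leaves a density that is at least 1/2 and does not involve $\theta_i$. The χ² divergence of $p_\theta$ from this density is at most $2v/k^2$. So, given the other coordinates of θ, the sample carries at most $2vm/k^2\le D/4$ nats about $\theta_i$. By Fano's inequality, any estimate of θ is wrong in at least k/2 coordinates on average.

Suppose θ and θ′ differ in r ≥ 1 coordinates, and put $\phi=p_\theta-p_{\theta'}$. Independence gives

$$\int\phi^2=\frac{2rv}{k^2},\qquad \int\phi^2(p_\theta+p_{\theta'})=2\int\phi^2+\frac{2r}{k^3}\int g_{11}^3\ \le\ 3\int\phi^2 .$$

By the Cauchy–Schwarz inequality,

$$\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\ \ge\ \frac12\int\frac{\phi^2}{p_\theta+p_{\theta'}}\ \ge\ \frac{rv}{3k^2}.$$

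Estimate θ by the θ′ for which $p_{\theta'}$ is nearest to $\hat q$ in Hellinger distance. The excess loss $\mathrm{KL}(p_\theta\|\hat q)$ is at least $\int(\sqrt{p_\theta}-\sqrt{\hat q})^2$. By the triangle inequality this is at least $rv/(12k^2)$. The average excess loss is therefore at least $v/(24k)$, which gives the claim. ∎

### 5.3 The factor two

We prove Theorem 2(b). The idea is to hide a rare family of classifiers that are all correct on a few examples and lean very slightly the wrong way on many others. Finding one member of the family pays for itself in likelihood. Finding enough members to tell the two kinds of example apart does not. Every admissible posterior then inherits the slight lean, and the vote turns it into an error.

**The prior.** Let $P(c_0)=1/2$, and let $P(c_j)$ be proportional to $1/(j\ln^2(j+1))$ for j ≥ 1. Write each hypothesis of Π as $(1+yf(x))/2$, where $|f|\le\beta$.

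**Constants.** Fix $s\in(0,2L)$ and put

$$r=2L-s,\quad A=s\ln(1+\beta),\quad b=A/2,\quad J=\lceil1/b\rceil,\quad \xi=A/(8J),$$

$$\psi(u,w)=s\ln(1+u)+r\ln(1-w),\qquad \Psi=\psi(\beta,\xi\beta)-b .$$

Since $\xi\le A/8\le s/8$, we have $\Psi\ge A/4>0$. Also $u\mapsto\psi(u,\xi u)$ is strictly increasing on $[-\beta,\beta]$, because its derivative is at least $s/2-2\xi$.

**The settings.** Let $N=8^m$ and $\pi=e^{-bm}$. Draw $\sigma_1,\dots,\sigma_N$ independently, equal to +1 or −1 with probability π/2 each and to 0 otherwise.

For $t\in[-1,1]^N$, let $\nu_t$ be the following law. The label y is uniform. Given y, the coordinates $x_j$ are independent, with mean $yt_j$ for j ≤ N and mean 0 for j > N.

Given σ, an example is of one of three types:

- with probability 1 − 2L it is (⊥, +1);
- with probability s it is *helpful*, and is drawn from $\nu_\sigma$;
- with probability r it is *misleading*, and is drawn from $\nu_{-\xi\sigma}$.

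For every σ we have $\mathrm{err}(c_0)=L$. We will show that, on average over σ, the vote errs on a misleading example with probability tending to 1. Since s is arbitrary, this proves the theorem.

**Step 1: what a fixed hypothesis can achieve.** Fix f and let $F(t)=E_{\nu_t}[yf(x)]$. This is a multilinear polynomial with terms of odd degree only. It is bounded by β on the cube, so by Parseval's identity its squared coefficients sum to at most 1. Put $u=F(\sigma)$ and $w=F(\xi\sigma)$. We claim

$$E\,u^2\le\pi,\qquad E\,(w-\xi u)^2\le\pi^3,\qquad \Pr(|w|\ge2J\xi)\le\pi^J. \tag{8}$$

The first two bounds follow from orthogonality of the monomials in σ. In the second, the linear terms cancel.

For the third, consider the martingale $W_i=F(\xi\sigma_1,\dots,\xi\sigma_i,0,\dots,0)$, which runs from 0 to w. Its increments are at most ξ in absolute value, since F has slope at most 1 in each coordinate. Parseval's identity in the remaining coordinates gives $\mathrm{Var}(w\mid\sigma_1,\dots,\sigma_i)\le\xi^2\pi$. By Doob's inequality, from any stopping time the martingale goes on to move a distance ξ with probability at most π. When it first does so, it has moved less than 2ξ. Reaching $|w|\ge2J\xi$ requires J such moves in succession, which proves (8).

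**Step 2: likelihoods.** Take a sample of size $n\in\{m,m+1\}$, and let $n_0,n_1,n_2$ count the three types. With probability tending to 1, $n_1$ and $n_2$ are within $m^{2/3}$ of sm and rm. In Steps 2 and 3 we condition on such a sequence of types, which is independent of σ.

The posterior is proportional to $\ell(f)\,d\Pi(f)$, where

$$\ell(f)=(1+\beta)^{-n_0}\prod_{i=1}^n\big(1+y_if(x_i)\big).$$

Uniformly in f and σ,

$$E[\ell(f)\mid\sigma]\ \le\ (1+u)^{n_1}(1-w)^{n_2}=e^{m\psi(u,w)+o(m)} .$$

Consider a point of the square $[-\beta,\beta]^2$. By (8), the event that (u,w) lies in a small enough neighborhood of this point contributes at most $e^{m(\kappa+\zeta)}$ to $E\,\ell(f)$ for large m. Here ζ > 0 is as small as we wish, the bound is uniform in f, and κ is as follows.

| Point | Probability of the neighborhood | κ |
|---|---|---|
| $\lvert w\rvert>2J\xi$ | at most $\pi^J$ | $\ln2-Jb<0$ |
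| $\lvert w\rvert\le2J\xi$ and $w\ne\xi u$ | $O(\pi^3)$ | $5A/4-3b<0$ |
| $u=w=0$ | at most 1 | $0$ |
| $w=\xi u\ne0$ | $O(\pi)$ | $\psi(u,\xi u)-b$ |

Thus κ < Ψ at every point except $(\beta,\xi\beta)$, where κ = Ψ. By compactness, for every ζ > 0,

$$\sup_fE\,\ell(f)\le e^{m\Psi+o(m)},\qquad \sup_fE\big[\ell(f)\,\mathbf 1\{|w-\xi\beta|\ge\zeta\}\big]\le e^{m\Psi-\Omega(m)}. \tag{9}$$

The part of Π inherited from P attains the exponent Ψ. Given the types and labels, the values of ℓ at $c_1,\dots,c_N$ are IID and lie in $[0,2^n]$. Their mean is at least

$$\frac\pi2(1+\beta)^{n_1}(1-\xi\beta)^{n_2}=e^{m\Psi+o(m)},$$

and their average has variance at most $4^n/N\to0$. Each of these classifiers has Π-mass at least a constant times $1/(Nm^2)$. So with probability tending to 1,

$$\int\ell\,d\Pi\ \ge\ e^{m\Psi-o(m)}. \tag{10}$$

**Step 3: the posterior.** Let $\mathcal B$ be an event involving f, σ and the sample, with $\sup_fE[\ell(f)\mathbf 1_{\mathcal B}]\le e^{m\Psi-\Omega(m)}$. By Fubini's theorem, Markov's inequality and (10), the expected posterior probability of $\mathcal B$ tends to zero. By (9), this applies to the event $|w-\xi\beta|\ge\zeta$.

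Next let Y(f) be the average of $1/(1+y_if(x_i))$ over the misleading examples. Given σ, reweight the law of the sample in proportion to ℓ(f). The examples remain independent. Each term of Y(f) now has mean $1/(1-w)$ and lies in $[0,1/(1-\beta)]$. By Hoeffding's inequality, the event $Y(f)>1/(1-w)+\zeta$ has reweighted probability $e^{-\Omega(m)}$. By the first bound of (9), its expected posterior probability also tends to zero.

Put $x_*=1-\xi\beta$. Since w and Y are bounded, we conclude that

$$E\langle w\rangle\to\xi\beta,\qquad \limsup_m E\langle Y\rangle\le1/x_* . \tag{11}$$

**Step 4: the vote.** Let z be a fresh misleading example and put $X=2q_m(z)$. By (11) with n = m,

$$E\,X=1-E\langle w\rangle\to x_* .$$

Now take n = m + 1. Exchangeability and the identity (5) give

$$r\,E\frac1X=E\Big[\frac1n\sum_{i\text{ misleading}}\frac1{2q(z_i\mid z_{-i})}\Big]=E\Big[\frac{n_2}n\langle Y\rangle\Big].$$

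So $\limsup_m E[1/X]\le1/x_*$, again by (11). Therefore

$$E\,\frac{(X-x_*)^2}{x_*X}=E\Big[\frac X{x_*}+\frac{x_*}X-2\Big]\to0 .$$

Thus X tends to $x_*<1$ in probability. When X < 1, the true label has predictive probability below 1/2 and the vote errs. Hence some σ has $E\,\mathrm{err}(q_m)\ge r-o(1)$. ∎

## 6 DISCUSSION

Under bounded likelihood ratios, a Bayesian who predicts with log loss can have a guarantee in all IID settings at an arbitrarily small total cost. One fixed prior and the ordinary posterior are enough. A Bayesian who classifies by voting, keeps part of the given prior, and keeps label probabilities in $[\eta,1-\eta]$ pays an asymptotic factor of exactly 2 in the worst case.

These results compare the learner with a competitor. They are not bounds computed from the training loss. Several questions remain open.

- The high-probability statement in Theorem 1 concerns the joint prediction of a test sample. For the risk of the single predictor $q_m$ we prove a bound in expectation only.
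- The rate is optimal against mixtures, but tempered and averaged predictors achieve order 1/m against a single concept. We do not know the best rate against a single concept for priors close to P.
- The hard settings in Theorem 2(b) depend on m, and the proof uses the bound on the label probabilities of Π. We do not know whether either restriction can be removed.
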